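# WHAT PREPROCESSING CAN BUY IN COMPRESSED SENSING: STORAGE VERSUS MATRIX-VECTOR PRODUCTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study algorithms that access a matrix $A\in\mathbb{R}^{m\times n}$ through products $Ax$ and $A^Ty$, and may also consult a table of $S$ bits computed from $A$ in an arbitrary way. Suppose $1\le\sigma_i(A)\le(m/i)^\alpha$, with $0<\alpha\le1$, and $1\le S\le m^2$. We prove that projecting onto $\{x:Ax=b\}$ to a fixed small relative error takes $\min\{m^{\alpha/(1+\alpha)},(m^2/S)^{\alpha/2}\}$ products in the worst case, up to logarithmic factors. For condition number $\kappa\ge900$, error $\epsilon\le1/12$ and $m\ge\kappa^2\ln(1/\epsilon)$, no table of $\lfloor m/\kappa\rfloor^2$ bits improves on the order $\kappa\ln(1/\epsilon)$ attained by conjugate gradients.

We also treat $\ell_1$-minimization to additive error $\epsilon$, with column norms and optimal value at most one and $m\ge2\epsilon^{-2}$. If $P$ further products are allowed before $b$ is known, then $\Omega(\min\{\epsilon^{-2/3},\epsilon^{-1}S^{-1/4},\epsilon^{-1}P^{-1/2}\})-1$ products are needed afterwards. Without a table, this bound is attained up to logarithmic factors. We do not show that its dependence on $S$ is optimal. All lower bounds hold for randomized algorithms, and only products are counted.

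## 1. Introduction.

This paper concerns the recovery problem

$$\min_{x\in\mathbb{R}^n}\|x\|_1\quad\text{subject to}\quad\|Ax-b\|_2\le\delta,\tag{1.1}$$

where $A\in\mathbb{R}^{m\times n}$, $m\le n$ and $\delta\ge0$. It also concerns the computation of

$$A^+b=A^T(AA^T)^{-1}b.\tag{1.2}$$

The projection of $z$ onto $\{x:Ax=b\}$ is $z+A^+(b-Az)$, so we call (1.2) the projection problem.

Aybat and Iyengar [2] designed their smoothed penalty algorithm (SPA) for matrices whose rows are not orthogonal, for which (1.2) is expensive. They compared it with NESTA [4], which projects in every iteration. In their experiments with such matrices, NESTA computes $(AA^T)^{-1}$ once and stores its $m^2$ entries. SPA stores only estimates of two singular values, and its iteration bound is worse.

The comparison raises a question. In compressed sensing one matrix is used for many signals, so there is time to study it beforehand, but often no room for $m^2$ numbers. How many products can a summary of intermediate size save?

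Known lower bounds do not answer this. For linear systems with condition number $\kappa$, the order $\kappa\ln(1/\epsilon)$ is optimal. The deterministic theory is due to Nemirovsky [17], and the randomized theory to Braverman, Hazan, Simchowitz and Woodworth [5], Dereziński, Epperly and Meyer [8], and Shamir [21]. For bilinear problems over a simplex and a Euclidean ball, Karmarkar, O'Carroll and Sidford [13] use $\tilde{\mathcal O}(\epsilon^{-2/3})$ products; see also Ouyang [19]. Kornowski and Shamir [14] prove a matching deterministic lower bound, and Wu and Fang [23] report a randomized one.

In all these results the algorithm starts with no knowledge of the particular matrix. They do not cover a preconditioner that has been built for it. The memory lower bounds of Marsden, Sharan, Sidford and Valiant [16] concern a different oracle, for general nonsmooth convex functions.

We let a preprocessor of unlimited power see all of $A$ and keep $S$ bits. We prove three results.

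(a) **The optimal trade-off for projection.** Suppose $1\le\sigma_i(A)\le\varphi(i)$, where $\varphi$ is nonincreasing, $\varphi(m)=1$ and $i\varphi(i)$ is nondecreasing. A table of $\tilde{\mathcal O}(k^2)$ bits reduces the cost of (1.2) to $\tilde{\mathcal O}(\varphi(k)\ln(1/\epsilon))$ products. If $\varphi(k)\ge900$ and $\epsilon\le1/12$, every table of $k^2$ bits leaves a worst-case cost of order at least $\min\{k,\varphi(k)\ln(1/\epsilon)\}$. Thus $S$ bits are worth the removal of about $\sqrt S$ singular values. See Theorem 3.1 and Corollary 3.2.

(b) **A storage lower bound for $\ell_1$-minimization.** Normalize the column norms and the optimal value in (1.1) to be at most one. With $s\ge1$ bits per column, the cost is of order at least $(s\epsilon^2)^{-1/3}$ in suitable dimensions. Hence tables of nearly linear size do not improve the worst-case exponent $2/3$. Up to logarithmic factors, $\epsilon^{-2}$ bits per column are necessary and sufficient for a polylogarithmic cost in all dimensions. Between these two extremes our bounds do not match. See Theorem 4.1 and Corollary 4.3.

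(c) **The optimal trade-off between offline and online products.** Under the same normalization, with $m\ge2\epsilon^{-2}$, suppose the preprocessing consists of $P$ products. The remaining cost is then $\tilde\Theta(1+\min\{\epsilon^{-2/3},\epsilon^{-1}P^{-1/2}\})$. See Theorem 4.2 and Corollary 4.3.

The lower bounds come from one estimate, Theorem 2.2, on the probability of computing many columns of an inverse. Tracking a random matrix that keeps its form after a query is an idea of [5]. Guessing the table and then solving many instances is standard in the study of preprocessing; see [7], and [6, 24] for related trade-offs. The new ingredients are the use of the *inverse* of an induced Ginibre matrix [10], its exact behavior under products from both sides, and a determinant potential. Together they give probabilities small enough to survive a union bound over all tables.

Section 2 sets up the model and proves the basic estimate. Section 3 treats (1.2), and Section 4 treats (1.1).

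## 2. A lower bound that survives preprocessing.

Throughout, $c$ and $C$ denote positive absolute constants. The symbols $\tilde{\mathcal O}$ and $\tilde\Theta$ hide polylogarithmic factors in the dimensions and in $1/\epsilon$. Singular values are listed in decreasing order, and $\Pi_E$ is the orthogonal projector onto $E$.

An *$(S,P,T)$-scheme* for a class of matrices has three stages, which share a random string.

1. A preprocessor sees $A$ and writes a table of $S$ bits.
2. An offline algorithm reads the table and makes at most $P$ products $Ax$ or $A^Ty$. Its results are kept exactly and do not count towards $S$.
3. An online algorithm receives $b$, the table and the offline results. It makes at most $T$ further products and returns a vector.

Products may be chosen adaptively. Arithmetic is exact, and computation and working memory are unrestricted. All maps are measurable. For every admissible pair $(A,b)$, the output must be correct with probability at least $2/3$.

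**2.1. The hard distribution.** Let $E$ and $F$ be Euclidean spaces of dimension $d$, and let $r\ge0$ be an integer. Let $\mathcal G_r(E,F)$ be the law on linear maps $G:E\to F$ with density proportional to

$$|\det G|^r\exp(-\|G\|_F^2/2).\tag{2.1}$$

This law is invariant under orthogonal maps on either side, and $G^T\sim\mathcal G_r(F,E)$. The formula for the Wishart density gives an equivalent description: $G^TG$ is Wishart with $d+r$ degrees of freedom, and the polar factor of $G$ is independent and Haar distributed.

The algorithm will be given products with $G^{-1}$ and $G^{-T}$, and will be asked for columns of $G$. The next lemma describes one product.

**LEMMA 2.1.** *Let $G\sim\mathcal G_r(E,F)$ with $d\ge2$. Choose a unit vector $z\in F$ in one of two ways:*

*(i) $z$ is fixed;*

*(ii) $z=G^{-T}p/\|G^{-T}p\|_2$ for a fixed unit vector $p\in E$.*

*Put $a=G^{-1}z$, $\hat a=a/\|a\|_2$, $q=G^Tz$ and $G'=G-zq^T$. Then $G'a=0$ and $G'$ maps $a^\perp$ onto $z^\perp$. Given $(z,a,q)$, this restriction has law $\mathcal G_{r+1}(a^\perp,z^\perp)$ in case (i) and $\mathcal G_{r+2}(a^\perp,z^\perp)$ in case (ii).*

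*In case (i), $\hat a$ is uniform on the unit sphere. In case (ii), its density is proportional to $\max\{p^T\hat a,0\}^{r+1}$.*

*Proof.* Since $G'=(I-zz^T)G$, the claims about its kernel and range are immediate.

Start with case (ii). Let $N$ be the restriction of $G$ to $p^\perp$. Its range is $z^\perp$. Write $Gp=\rho z+w$ with $\rho>0$ and $w\perp z$.

Suppose first that $r=0$. Then $N$ is a Gaussian matrix independent of $Gp$. Its Gram matrix is Wishart of order $d-1$ with $d$ degrees of freedom, and its polar factor is independent and uniform. Hence $z$ is uniform. Given $z$, the variables $\rho,w,N$ are independent, $w$ is standard Gaussian in $z^\perp$, and $N\sim\mathcal G_1(p^\perp,z^\perp)$.

For general $r$, the density is multiplied by $\rho^r|\det N|^r$. The same description therefore holds, with

$$N\sim\mathcal G_{r+1}(p^\perp,z^\perp).\tag{2.2}$$

Let $u=N^{-1}w\in p^\perp$, and define $J:E\to p^\perp$ by $J=\Pi_{p^\perp}+up^T$. Then

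$$q=\rho p,\qquad a=(p-u)/\rho,\qquad G'=NJ.$$

The substitution $w=Nu$ has Jacobian $|\det N|$. Given $(z,\rho)$, the density of $(u,N)$ is therefore proportional to $|\det N|^{r+2}\exp(-\|NJ\|_F^2/2)$.

Since $JJ^T=I+uu^T$, the restriction of $J$ to $a^\perp$ has determinant of modulus $(1+\|u\|_2^2)^{1/2}$. The substitution $N\mapsto NJ$ shows that $(u,G')$ has density proportional to

$$(1+\|u\|_2^2)^{-(d+r+1)/2}\cdot|\det G'|^{r+2}\exp(-\|G'\|_F^2/2).$$

This gives the conditional law of $G'$. In the coordinate $u$, the uniform measure on the hemisphere has density proportional to $(1+\|u\|_2^2)^{-d/2}$. Since $p^T\hat a=(1+\|u\|_2^2)^{-1/2}$, the law of $\hat a$ follows.

For case (i), apply the description leading to (2.2) to $G^T$, with $z$ in place of $p$. It shows that $\hat a$ is uniform, $a=\hat a/\rho$ and $q=\rho\hat a+w$. Given these variables, the restriction of $G^T$ to $z^\perp$ has law $\mathcal G_{r+1}(z^\perp,a^\perp)$. That restriction is the transpose of $G'$. □

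**THEOREM 2.2.** *Let $G\sim\mathcal G_r(\mathbb{R}^d,\mathbb{R}^d)$, and let $B\in\mathbb{R}^{d\times g}$ be fixed, with orthonormal columns. Suppose an algorithm makes at most $Q$ products with $G^{-1}$ or $G^{-T}$ and returns $X\in\mathbb{R}^{d\times g}$. If $1\le g\le d/8$, $Q\le d/8$ and $0<\zeta\le1/2$, then*

$$\Pr\Big[\|X-GB\|_F\le\zeta\sqrt{gd}\Big]\le2^{Q(Q+r+g)}\,(2\zeta)^{gd/5}.\tag{2.3}$$

*Proof.* We may assume that the algorithm is deterministic and makes exactly $Q$ products.

*Step 1: the unexplored part of $G$.* In the notation of Lemma 2.1, multiplying by $G$ verifies that

$$G^{-1}=az^T+(I-aq^T)(G')^+.\tag{2.4}$$

Once $(z,a,q)$ is known, a product with $G^{-1}$ or its transpose thus reduces to one product with $(G')^+$ or its transpose.

Set $G_0=G$ and $E_0=F_0=\mathbb{R}^d$. After $t$ products, repeated use of (2.4) reduces the next product to one with the inverse of a map $G_t:E_t\to F_t$, or with the transpose of that inverse. Normalize the reduced query, replacing it by any unit vector if it is zero.

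Apply case (i) or (ii) of Lemma 2.1 to $G_t$, respectively, and reveal the resulting triple $(z_t,a_t,q_t)$. The triple determines the answer to the normalized query, which is $a_t$ in case (i) and $z_t/\|q_t\|_2$ in case (ii). Put

$$E_{t+1}=E_t\cap a_t^\perp,\qquad F_{t+1}=F_t\cap z_t^\perp,\qquad G_{t+1}=G_t'.$$

Let $\mathcal F_t$ be generated by the first $t$ triples. By induction, given $\mathcal F_t$,

$$G_t\sim\mathcal G_{r_t}(E_t,F_t),\qquad r_t\le r+2t,\qquad\Pi_{F_t}G=G_t\Pi_{E_t}.\tag{2.5}$$

The output $X$ is $\mathcal F_Q$-measurable.

*Step 2: a determinant potential.* Let $B_t=\Pi_{E_t}B$ and $D_t=\det(B_t^TB_t)$, so that $D_0=1$. The formula for a rank-one update of a determinant gives

$$D_{t+1}=D_t\big(1-\|\Pi_{\operatorname{range}B_t}\hat a_t\|_2^2\big).$$

Choose an $\mathcal F_t$-measurable subspace $V\subset E_t$ of dimension $g+1$ that contains the range of $B_t$. In case (ii), let it also contain the query $p$. Then $D_{t+1}\ge\beta D_t$, where $\beta=1-\|\Pi_V\hat a_t\|_2^2$.

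By Lemma 2.1, $\hat a_t$ has the law of a normalized vector with independent coordinates. These are standard Gaussian, except that in case (ii) the coordinate along $p$ has law $\chi_{r_t+2}$. Hence, given $\mathcal F_t$, the variable $\beta$ has law $\mathrm{Beta}(\alpha_1,\alpha_2)$, with

$$\alpha_1=\frac{d-t-g-1}2\ge\frac{3d}8,\qquad\lceil\alpha_2\rceil\le\frac{g+r+2t+3}2.$$

In particular, all the $D_t$ are positive almost surely.

Put $d'=d-Q$ and $\theta=d'/8\le\alpha_1/2$. Increasing $\alpha_2$ makes $\beta$ stochastically smaller, so

$$\mathbb E[\beta^{-\theta}\mid\mathcal F_t]\le\prod_{j=0}^{\lceil\alpha_2\rceil-1}\frac{\alpha_1+j}{\alpha_1+j-\theta}\le2^{\lceil\alpha_2\rceil}.$$

Taking conditional expectations one step at a time gives

$$\mathbb E\,D_Q^{-d'/8}\le2^{Q(Q+r+g+2)/2}\le2^{Q(Q+r+g)}.\tag{2.6}$$

*Step 3: a small-ball estimate.* Condition on $\mathcal F_Q$ and write $r'=r_Q\ge0$. Factor $B_Q=UR$, where $U$ has $g$ orthonormal columns and $|\det R|=D_Q^{1/2}$. Integrating out the other columns in (2.1) shows that the $d'\times g$ matrix $N=G_QU$ has density

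$$(2\pi)^{-d'g/2}\;\frac{\det(N^TN)^{r'/2}\,e^{-\|N\|_F^2/2}}{\prod_{j=0}^{g-1}\mathbb E\,\chi_{d'-j}^{r'}}.$$

Each singular value of $N$ contributes at most $(r'/e)^{r'/2}$ to the numerator. Each factor of the denominator is at least

$$\mathbb E\,\chi_2^{r'}=2^{r'/2}\,\Gamma(1+r'/2)\ge(r'/e)^{r'/2}.$$

The density of $G_QB_Q=NR$ is therefore at most $(2\pi)^{-d'g/2}D_Q^{-d'/2}$.

By (2.5), the event in (2.3) forces $G_QB_Q$ into the ball of radius $\zeta\sqrt{gd}$ around $\Pi_{F_Q}X$. The unit ball of $\mathbb{R}^\nu$ has volume at most $(2\pi e/\nu)^{\nu/2}$, and $ed/d'<4$. The conditional probability of the event is thus at most $(2\zeta)^{d'g}D_Q^{-d'/2}$.

A probability does not exceed its fourth root, so it is also at most $(2\zeta)^{d'g/4}D_Q^{-d'/8}$. Take expectations, and use (2.6) and $d'/4\ge d/5$. □

**2.2. Adding the table.** Let $e_i$ denote the $i$-th coordinate vector.

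**COROLLARY 2.3.** *Let $k\ge\max\{\sqrt S,P,T+1\}$ be an integer, $d\ge24k$, $0<\zeta\le1/2$ and $G\sim\mathcal G_k(\mathbb{R}^d,\mathbb{R}^d)$. Consider an $(S,P,T)$-scheme whose products are with $G^{-1}$ and $G^{-T}$. Suppose that, for every $G$ in an event of probability at least $9/10$ and every input $i\le d$, it returns a vector within distance $\zeta\sqrt d$ of $Ge_i$ with probability at least $2/3$. Then*

$$T+1\ge\frac d{210\,k}\log_2\frac1{2\zeta}.$$

*Proof.* Let $g=\lfloor k/(T+1)\rfloor$, so that $k/(2T+2)\le g\le k$. Run the offline stage once, and the online stage for $i=1,\dots,2g$. This takes at most $3k\le d/8$ products.

The expected fraction of accurate answers is at least $3/5$. Hence, with probability at least $1/5$, at least $g$ answers are accurate.

Fix the random string, a value of the table, and a set of $g$ of the $2g$ indices. With these fixed, the procedure is an algorithm with no prior information about $G$, and Theorem 2.2 applies. A union bound over the $2^S$ tables and the at most $4^g$ index sets gives

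$$\tfrac15\le2^{S+2g+15k^2}(2\zeta)^{gd/5}.$$

Therefore

$$\frac{gd}5\log_2\frac1{2\zeta}\le S+2g+15k^2+3\le21k^2.$$

Substitute $g\ge k/(2T+2)$. □

It remains to describe a typical $G$.

**LEMMA 2.4.** *Let $k\ge1$, $d\ge24k$ and $G\sim\mathcal G_k(\mathbb{R}^d,\mathbb{R}^d)$. With probability at least $9/10$,*

$$\|G\|_2\le3\sqrt d,\qquad\sigma_i(G^{-1})\le\frac{12\sqrt d}{k+i}\quad(1\le i\le d),\tag{2.7}$$

*and, if $d\le k^2$, every column of $G^{-1}$ has norm at most $10/\sqrt k$.*

*Proof.* The singular values of $G$ have the law of those of a $(d+k)\times d$ standard Gaussian matrix. Its norm exceeds $\sqrt{d+k}+\sqrt d+t$ with probability at most $e^{-t^2/2}$. So the first inequality fails with probability less than $0.01$.

For a $d_1\times d_2$ standard Gaussian matrix $N$, with $d_1\ge d_2\ge2$ and $\nu=d_1-d_2+1$, Proposition A.3 of [12] states that

$$\Pr\big[\|N^+\|_2\ge te\sqrt{d_1}/\nu\big]\le(2\pi\nu)^{-1/2}t^{-\nu}.$$

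Apply this with $t=4$ to the first $d+1-i$ columns, for which $\nu=k+i$. By interlacing, $\sigma_i(G^{-1})\le11.2\sqrt d/(k+i)$ for all $i<d$, except with probability less than $0.03$. The case $i=d$ of (2.7) follows from $\sigma_d\le\sigma_{d-1}$.

Finally, $\|G^{-1}e_j\|_2^2$ is a diagonal entry of an inverse Wishart matrix, so its reciprocal has law $\chi^2_{k+1}$. By Chernoff's bound, the probability that some column is too long is at most $k^2(e/100)^{(k+1)/2}<0.03$. □

## 3. Projection onto the measurement constraints.

Let $m\ge2$. Call $\varphi:\{1,\dots,m\}\to[1,\infty)$ a *regular profile* if $\varphi$ is nonincreasing, $i\varphi(i)$ is nondecreasing and $\varphi(m)=1$. Examples are $(m/i)^\alpha$ for $0\le\alpha\le1$, and $\min\{\kappa,m/i\}$ for $\kappa\ge1$.

Let $\mathcal A(\varphi)$ be the class of $m\times n$ matrices with $1\le\sigma_i(A)\le\varphi(i)$ for all $i\le m$. An output $x$ is correct for (1.2) if

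$$\|x-A^+b\|_2\le\epsilon\|A^+b\|_2.$$

**THEOREM 3.1.** *Let $\varphi$ be a regular profile, $1\le k\le m$ an integer and $0<\epsilon\le1/12$.*

*(a) If $\varphi(k)\ge900$, every scheme for (1.2) on $\mathcal A(\varphi)$ with $S\le k^2$ and $P\le k$ satisfies*

$$T+1\ge\min\{k,\ c\,\varphi(k)\ln(1/\epsilon)\}.$$

*(b) There is a deterministic scheme for (1.2) on $\mathcal A(\varphi)$ with*

$$S=\mathcal O(k^2\ln^2m),\qquad P=0,\qquad T=\mathcal O\big(\varphi(k)\ln m\,\ln(1/\epsilon)\big).$$

*Remark 3.1.* Part (b) combines subspace iteration [12] with a Nyström-type preconditioner [11] that is kept in implicit form, as in [9]. Part (a) shows that, in the range it covers, no other use of the table is substantially better.

*Proof.* (a) Assume $T+1\le k$, since otherwise there is nothing to prove. Let $d=\lfloor k\varphi(k)/36\rfloor$. Then $25k\le d\le m$. Draw $G\sim\mathcal G_k(\mathbb{R}^d,\mathbb{R}^d)$ and set

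$$A=\big[\,3\sqrt d\,G^{-1}\oplus I_{m-d},\ \ 0\,\big].$$

A product with $A$ or $A^T$ takes one product with $G^{-1}$ or $G^{-T}$.

On the event (2.7), for $i\le d$,

$$1\le\sigma_i(A)\le\frac{k\varphi(k)}{k+i}\le\varphi(i).$$

The last step uses the monotonicity of $\varphi$ when $i\le k$, and that of $i\varphi(i)$ when $i>k$. The other singular values equal one. Hence $A\in\mathcal A(\varphi)$.

For $b=e_i$ with $i\le d$, the vector $A^+b$ is $Ge_i/(3\sqrt d)$ padded with zeros. Its norm is at most one. A correct output therefore determines $Ge_i$ to within $3\epsilon\sqrt d$. Corollary 2.3 with $\zeta=3\epsilon$ proves the claim, because $\log_2\frac1{6\epsilon}\ge\frac14\ln\frac1\epsilon$.

(b) Let $H=AA^T$ and $\tau=\varphi(k)^2$. The eigenvalues of $H$ lie in $[1,m^2]$, and those beyond the $k$-th are at most $\tau$. Let $U\in\mathbb{R}^{m\times k}$ contain $k$ leading orthonormal eigenvectors. Let $U_1$ consist of those whose eigenvalues exceed $2\tau$, and let $\Lambda_1$ be the diagonal matrix of these eigenvalues. Define

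$$D=I-2\tau\Lambda_1^{-1},\qquad K_0=I-U_1DU_1^T.$$

Then $K_0\succeq m^{-2}I$, and the eigenvalues of $K_0H$ lie in $[1,2\tau]$. We approximate $K_0$ without storing $U_1$.

Choose $k$ rows of $U$ for which the determinant has the largest modulus. Let $\Omega\in\mathbb{R}^{m\times k}$ consist of the corresponding coordinate vectors. By Cramer's rule, the entries of $U(\Omega^TU)^{-1}$ have modulus at most one. Hence $\|(U^T\Omega)^{-1}\|_2\le m$. Set

$$\ell=\lceil\log_2(12m^3)\rceil,\qquad Y=(H/\tau)^\ell\,\Omega,\qquad Z=(U^T\Omega)^{-1}\begin{bmatrix}(\Lambda_1/\tau)^{-\ell}\\0\end{bmatrix}.$$

Then $UU^TYZ=U_1$, $\|(I-UU^T)Y\|_2\le1$ and $\|Z\|_2\le m2^{-\ell}$. It follows that $\|YZ-U_1\|_2\le m2^{-\ell}$. For the $k\times k$ matrix $W_0=ZDZ^T$ we obtain

$$\|YW_0Y^T-U_1DU_1^T\|_2\le3m2^{-\ell}\le\frac1{4m^2}.$$

The entries of $W_0$ have modulus at most one. Round them symmetrically to accuracy $m^{-4\ell-3}/4$, and call the result $W$. The table holds $W$ and the $k$ row indices, which takes $\mathcal O(k^2\ln^2m)$ bits.

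Since $\|Y\|_2\le m^{2\ell}$, the matrix $K=I-YWY^T$ satisfies $\|K-K_0\|_2\le1/(2m^2)$. Hence $\frac12K_0\preceq K\preceq\frac32K_0$, and the eigenvalues of $KH$ lie in $[\frac12,3\tau]$. Applying $K$ takes $4\ell$ products.

Run conjugate gradients on $Hy=b$ from $y=0$, with preconditioner $K$. After $\mathcal O(\sqrt\tau\ln(1/\epsilon))$ iterations, the relative error in the $H$-norm is at most $\epsilon$. Return $A^Ty$. This is correct because $\|A^Ty-A^+b\|_2=\|y-H^{-1}b\|_H$ and $\|A^+b\|_2=\|H^{-1}b\|_H$. □

**COROLLARY 3.2.** *Let $P=0$ and $0<\epsilon\le1/12$.*

*(a) Fix $\epsilon$ and $0<\alpha\le1$, and let $\varphi(i)=(m/i)^\alpha$. For $1\le S\le m^2$, the least possible $T$ on $\mathcal A(\varphi)$ satisfies*

$$T+1=\tilde\Theta\Big(\min\big\{m^{\alpha/(1+\alpha)},\ (m^2/S)^{\alpha/2}\big\}\Big).$$

*(b) Let $\kappa\ge900$, $m\ge\kappa^2\ln(1/\epsilon)$ and $S\le\lfloor m/\kappa\rfloor^2$. On matrices with singular values in $[1,\kappa]$, the least possible $T$ satisfies $T+1=\Theta(\kappa\ln(1/\epsilon))$.*

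*Proof.* For the lower bound in (a), use Theorem 3.1(a) with $k=\lceil\max\{\sqrt S,m^{\alpha/(1+\alpha)}\}\rceil$, for which $k\ge\varphi(k)$. If $\varphi(k)<900$, the bound is trivial.

Theorem 3.1(b) attains the second term of the minimum, up to logarithmic factors, once $S\ge C\ln^2m$. Without a table, conjugate gradients takes $\mathcal O(k+\varphi(k)\ln(1/\epsilon))$ products for every $k$ [1]. This attains the first term, which also suffices when $S<C\ln^2m$.

For the lower bound in (b), take $\varphi(i)=\min\{\kappa,m/i\}$ and $k=\lfloor m/\kappa\rfloor$. The upper bound is again given by conjugate gradients. □

## 4. Extensions to $\ell_1$-minimization and noisy recovery.

In this section $n\ge3$ and $0<\epsilon<1$. The columns of $A$ have Euclidean norm at most one, and (1.1) is assumed to have a solution $x^*$ with $\|x^*\|_1\le1$. An output $x$ is correct if

$$\|Ax-b\|_2\le\delta+\epsilon,\qquad\|x\|_1\le\|x^*\|_1+\epsilon.\tag{4.1}$$

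For $\delta=0$, these are the accuracy conditions of [2], except that we require only the upper bound on $\|x\|_1$.

**THEOREM 4.1.** *Let $k\ge\max\{\sqrt S,P,\epsilon^{-2/3}\}$ be an integer, and let $n\ge m\ge\sqrt k/\epsilon$. Every $(S,P,T)$-scheme for (1.1) with $\delta=0$ satisfies*

$$T+1\ge\frac c{\epsilon\sqrt k}.$$

*If $n\ge2m\epsilon^{-3}$, the bound holds even for schemes that work only on matrices with condition number at most $1.01$.*

*Remark 4.1.* On matrices with condition number at most $1.01$, projection takes $\mathcal O(\ln(2/\epsilon))$ products. The last assertion shows that the cost of (1.1) is not explained by the cost of (1.2).

*Proof.* If $T+1>k$, the claim follows from $k\ge1/(\epsilon\sqrt k)$. Otherwise, let

$$d=\Big\lfloor\frac{\sqrt k}{1080\,\epsilon}\Big\rfloor\le\min\{m,k^2\}.$$

If $d<24k$, then $1/(\epsilon\sqrt k)$ is bounded by an absolute constant, and the claim is trivial. Assume $d\ge24k$.

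Draw $G\sim\mathcal G_k(\mathbb{R}^d,\mathbb{R}^d)$, and suppose the event of Lemma 2.4 occurs. Put

$$M=\frac{\sqrt k}{10}\,G^{-1},\qquad A=[\,M\oplus I_{m-d},\ 0\,],\qquad b=\frac{\sqrt k}{30d}\,e_i\quad(i\le d).$$

The columns of $A$ have norm at most one, and $b$ does not depend on $G$. The vector $x^{(i)}=Ge_i/(3d)$, padded with zeros, is feasible. Moreover, $\|x^{(i)}\|_1\le\sqrt d\,\|G\|_2/(3d)\le1$. So the instance is admissible.

Let $u$ consist of the first $d$ coordinates of a correct output. Then

$$\|M(u-x^{(i)})\|_2\le3\epsilon.\tag{4.2}$$

Since $\|M^{-1}\|_2\le30\sqrt{d/k}$,

$$\|3d\,u-Ge_i\|_2\le270\,d\,\epsilon\sqrt{d/k}\le\sqrt d/4.\tag{4.3}$$

Corollary 2.3 with $\zeta=1/4$ gives $T+1\ge d/(210k)\ge c/(\epsilon\sqrt k)$.

For the last assertion, use instead

$$A=[\,M\oplus0_{m-d},\ \epsilon I_m,\ \dots,\ \epsilon I_m,\ 0\,],$$

with $\nu=\lfloor\epsilon^{-3}\rfloor$ copies of $\epsilon I_m$. Then $AA^T=(MM^T\oplus0)+\nu\epsilon^2I$. Here $\nu\epsilon^2\ge1/(2\epsilon)$, while $\|M\|_2^2\le1.44\,d/k\le1/(750\epsilon)$. Hence the condition number of $A$ is less than $1.01$.

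A correct output has $\ell_1$-norm at most two, so the added columns contribute at most $2\epsilon$ to $Ax$. Thus (4.2) still holds, and the rest of the proof is unchanged. □

We now give an upper bound for every $\delta\ge0$. The offline stage produces a matrix $\hat A\in\mathbb{R}^{k\times n}$ such that

$$\big|\,\|\hat Av\|_2-\|Av\|_2\big|\le\eta\|v\|_1\quad\text{for all }v,\qquad\eta=C\sqrt{\ln n/k}.\tag{4.4}$$

The online stage searches over the radius $R$ in

$$\Psi(R)=\min\{\|Ax-b\|_2:\|x\|_1\le R\},$$

as in [22]. Like SPA, it solves its subproblems by Nesterov's method [18]. The prox-function is built from $\hat A$, in the spirit of the iterative Hessian sketch of Pilanci and Wainwright [20]. With $p=1+1/\ln n$ and $\gamma=e^2\ln n$, it is

$$h_{x_0}(x)=\|\hat A(x-x_0)\|_2^2+\gamma\eta^2\|x-x_0\|_p^2.$$

Let $\mathrm{Run}(x_0,N)$ be the output of that method after $N$ gradient evaluations of $f(x)=\frac12\|Ax-b\|_2^2$ on $\{\|x\|_1\le R\}$. It uses the prox-function $h_{x_0}$ and the norm

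$$\|v\|=\big(2\|\hat Av\|_2^2+2\eta^2\|v\|_1^2\big)^{1/2}.$$

Each gradient takes two products. The auxiliary convex problems involve only $\hat A$ and take none. We do not bound their arithmetic cost.

> **input:** $R\in[0,1]$, $b$, $\epsilon$, $\hat A$, $\eta$
>
> 1. $\omega\leftarrow2(2+\gamma)\eta^2$, $\ x\leftarrow0$
> 2. **repeat** $\lceil\log_2(1/\epsilon)\rceil$ **times:** $x\leftarrow\mathrm{Run}(x,8)$
> 3. **return** $\mathrm{Run}\big(x,\ 8+\lceil8\sqrt\omega/\epsilon\rceil\big)$

FIG. 4.1. *The online method for one radius*

**THEOREM 4.2.** *For every integer $k\ge1$ and every $\delta\ge0$, there is a scheme for (1.1) with $S=0$, $P=k$ and*

$$T=\mathcal O\Big(\Big(\ln\frac2\epsilon+\frac{\ln n}{\epsilon\sqrt k}\Big)\ln\frac2\epsilon\Big).$$

*With probability at least $2/3$, it is correct for all admissible $b$ simultaneously. There is also a deterministic scheme with the same $T$, with $P=0$ and $S=\mathcal O(nk\ln(2k))$.*

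*Proof.* Let $\Phi\in\mathbb{R}^{k\times m}$ have independent $N(0,1/k)$ entries. The matrix deviation inequality [15] states that, for a bounded set $\mathcal U\subset\mathbb{R}^m$ and a standard Gaussian vector $\xi$,

$$\mathbb E\sup_{u\in\mathcal U}\big|\,\|\Phi u\|_2-\|u\|_2\big|\le Ck^{-1/2}\,\mathbb E\sup_{u\in\mathcal U}|\xi^Tu|.$$

For $\mathcal U=\{Av:\|v\|_1\le1\}$, the last expectation is at most $\sqrt{2\ln(2n)}$. By Markov's inequality, $\hat A=\Phi A$ satisfies (4.4) with probability at least $2/3$. Computing it takes $k$ products.

For the deterministic scheme, the preprocessor picks one such $\hat A$ and rounds its entries to multiples of $\eta/\sqrt k$. This takes $\mathcal O(\ln(2k))$ bits per entry and at most doubles $\eta$.

Assume (4.4). Then $\|Av\|_2\le\|v\|$, so $\nabla f$ is $1$-Lipschitz for the norm $\|\cdot\|$. The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex for $\|\cdot\|_p$ [3], and $\|v\|_1\le e\|v\|_p$. Hence $h_{x_0}$ is $1$-strongly convex for $\|\cdot\|$.

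Let $x_R$ attain $\Psi(R)$. For $x$ in the ball, put

$$\Delta(x)=\|Ax-b\|_2^2-\Psi(R)^2,\qquad\mathcal E(x)=\|A(x-x_R)\|_2^2.$$

The optimality condition at $x_R$ gives $\mathcal E(x)\le\Delta(x)$. By (4.4) and $\|x_R-x_0\|_1\le2$, we have $h_{x_0}(x_R)\le2(\mathcal E(x_0)+\omega)$.

Theorem 2 of [18] bounds the error in $f$ after $N$ gradients by $4h_{x_0}(x_R)/N^2$. Therefore

$$\Delta(\mathrm{Run}(x_0,N))\le\frac{16}{N^2}\big(\mathcal E(x_0)+\omega\big).$$

After Step 2 of Figure 4.1, $\mathcal E(x)\le\epsilon^2+\omega/3$. After Step 3, $\Delta\le\epsilon^2/4+\epsilon^2/3$. The returned point thus has residual at most $\Psi(R)+\epsilon$. The number of products is $\mathcal O(\ln(2/\epsilon)+\sqrt\omega/\epsilon)$, and $\sqrt\omega=\mathcal O(\ln n/\sqrt k)$.

Divide $[0,1]$ into $\lceil1/\epsilon\rceil$ equal intervals. Accept a grid point $R$ if the returned residual is at most $\delta+\epsilon$. Every grid point $R\ge\|x^*\|_1$ is accepted.

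In $\mathcal O(\ln(2/\epsilon))$ trials, bisection finds an accepted $R$ that is zero or whose predecessor was rejected. Then $R\le\|x^*\|_1+\epsilon$, and the corresponding point satisfies (4.1). □

**COROLLARY 4.3.** *Under the normalization of this section, the following hold for (1.1) with $\delta=0$.*

*(a) Let $m\ge2\epsilon^{-2}$, $S=0$ and $P\ge1$. The least possible $T$ satisfies*

$$T+1=\tilde\Theta\big(1+\min\{\epsilon^{-2/3},\ \epsilon^{-1}P^{-1/2}\}\big).$$

*(b) Let $P=0$ and $S=sn$ for an integer $s\ge1$. In every dimension there is a scheme with*

$$T=\tilde{\mathcal O}\big(1+\min\{\epsilon^{-2/3},\ (s\epsilon^2)^{-1/2}\}\big).$$

*There are dimensions $n=4m=\Theta(s^{1/3}\epsilon^{-4/3})$ in which every scheme has $T+1\ge c\,(s\epsilon^2)^{-1/3}$.*

*(c) Let $m\ge2\epsilon^{-2}$ and $1\le g\le c\,\epsilon^{-2}$. Without preprocessing, solving $g$ instances with the same matrix, all correctly with probability at least $2/3$, takes $\tilde\Theta((g/\epsilon)^{2/3})$ products in total.*

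*Proof.* The upper bounds in (a) and (b) follow from Theorem 4.2. For the term $\epsilon^{-2/3}$, compute a sketch with $\lceil\epsilon^{-2/3}\rceil$ rows during the online stage.

The lower bound in (a) is Theorem 4.1 with $k=\lceil\max\{P,\epsilon^{-2/3}\}\rceil$ when $P\le\epsilon^{-2}$. Otherwise it is trivial.

For the lower bound in (b), take $k=\lceil(8s/\epsilon)^{2/3}\rceil$, $m=\lceil\sqrt k/\epsilon\rceil$ and $n=4m$. Then $sn\le k^2$, and Theorem 4.1 applies.

For (c), let $k=\lceil(g/\epsilon)^{2/3}\rceil\ge g$. One sketch with $k$ rows serves all the instances, at a total cost of $\tilde{\mathcal O}(k)$.

Conversely, use the instances in the proof of Theorem 4.1 for $i=1,\dots,g$. If the constant $c$ in the hypothesis is small enough, then $d\ge24k$. Suppose $Q\le k$ products suffice. By (4.3) and Theorem 2.2,

$$\tfrac35\le2^{3kQ-gd/5}.$$

Hence $Q\ge gd/(30k)=\Omega(k)$. □

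## 5. Conclusion.

For regular singular value profiles, $S$ bits of preprocessing remove about $\sqrt S$ singular values from the projection problem. In the range of Theorem 3.1, no preconditioner or other data structure does substantially better in the worst case. For normalized $\ell_1$-minimization with $m\ge2\epsilon^{-2}$, the optimal relation between offline and online products is $PT^2\approx\epsilon^{-2}$, up to logarithmic factors, when $\epsilon^{-2/3}\le P\le\epsilon^{-2}$.

Two gaps remain. For $\ell_1$-minimization with $s$ bits per column, the lower bound $(s\epsilon^2)^{-1/3}$ and the upper bound $\min\{\epsilon^{-2/3},(s\epsilon^2)^{-1/2}\}$ agree only at the two ends of the range $1\le s\le\epsilon^{-2}$. For projection under a bound on the condition number alone, we have not determined the cost when $S$ is much larger than $m^2/\kappa^2$.
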